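# Multicommodity Production Planning with Random Demands: The Limits of Qualitative Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When demands are known, commodities that share a production capacity are substitutes, and a change in one cannot cause a larger change in another. We show that under random demands no general structure beyond convexity replaces these laws. Consider the finite-horizon problem with independent nonstationary demands, constant capacity, constant linear holding and backlog costs, and time-varying linear production costs. Every convex piecewise-linear function of $m$ variables with rational slopes equals, on the unit cube and up to an affine term, the value function of such a problem with $m+2$ commodities. For positive definite quadratic functions $m+1$ commodities suffice, and for $m\ge2$ this number is sharp. Thus, with three commodities, the response of two of them to their production costs can be any symmetric negative definite matrix. For every number of commodities greater than one, we determine exactly which quadratic functions are limits of value functions. With $m+3$ commodities, the piecewise-linear result also holds for the stationary discounted problem with convex backlog costs and a common demand that exceeds capacity.

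*Keywords:* qualitative analysis; substitutes and complements; shared capacity; stochastic inventory theory; dynamic production planning

## 1. Introduction

This paper asks how much of the qualitative theory of multicommodity production planning remains true when demands are random. We study the standard model, in which $\kappa$ commodities share one production capacity and interact in no other way.

A qualitative result tells a manager how optimal decisions respond to a change, whatever the data may be. Ciurria-Infosino et al. (2015) obtained many such results for known demands. They reduced the planning problem to a single-commodity flow problem and applied the monotonicity and ripple theorems of Granot and Veinott (1985). They also proposed extending the analysis beyond network problems. Random demand is a natural test, since plans are made from forecasts and deterministic sensitivity analysis can mislead under uncertainty (Wallace 2000).

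For example, suppose that commodity 1 becomes more expensive to produce this month. With known demands, its production falls, and this month's production of commodity 2 rises by at most the same amount. One might expect some weakened form of this rule to hold when demands are random but independent. We show that with a third commodity present, production of commodity 2 can move in either direction, by any multiple of the change in commodity 1.

This follows from a description of the value functions that the model can generate. The statements below hold on the unit cube of initial inventories, up to an affine term.

- **Universality (Theorem 3).** With $m+2$ commodities, every convex piecewise-linear function of $m$ variables with rational slopes is a value function. With $m+1$ commodities, so is every positive definite quadratic function. The instances have independent demands and linear production, holding, and backlog costs. Only production costs and demand distributions vary over time, and the horizon depends on the function.
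- **Responses (Theorem 4).** With one additional commodity, the response of $m$ first-period production levels to their unit costs can be any symmetric negative definite matrix.
- **The surviving law (Theorem 5).** For $\kappa\ge2$, a quadratic form is a limit of $\kappa$-commodity value functions if and only if it is a sum of squares of linear forms, each having a zero coefficient or two equal coefficients.
- **Stationary data (Theorem 6).** With $m+3$ commodities, piecewise-linear universality holds in the stationary infinite-horizon problem for every discount factor in $(0,1)$. These instances have convex backlog costs and a common demand that exceeds capacity.

The stochastic model goes back to Evans (1967). DeCroix and Arreola-Risa (1998) established a modified base-stock structure and found the optimal allocation for identical commodities. For two commodities, Shaoxiang (2004) proved that a hedging-point policy with monotone switching curves is optimal, as Ha (1997) had done for a related queueing model. These two-commodity results rest on supermodularity and diagonal dominance of the value function. To our knowledge, no counterpart has been found for three or more unlike commodities. Work on that case has turned to heuristics and asymptotic analysis (Aviv and Federgruen 2001, Janakiraman et al. 2018).

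A second line of work derives substitution properties from special assumptions on costs (Ignall and Veinott 1969, Chen and Li 2021). It is known that M$^\natural$-convexity, which expresses such properties, is not preserved by sums (Murota 2003). That fact blocks the usual induction, but it does not say which value functions occur, or whether some other property is preserved. We address those questions.

Our results are in the spirit of the theorems of Sonnenschein (1973), Mantel (1974), and Debreu (1974) on excess demand, and of Boldrin and Montrucchio (1986) on optimal growth. Those constructions use freely chosen multivariate utility or return functions, whereas all our costs are separable. Itai (1978) and De Loera and Onn (2006) encoded general linear programs in deterministic multicommodity problems. That is not available here, because the deterministic version of our model is a single-commodity flow problem for every $\kappa$.

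In §2 we formulate the problem and introduce tree functions, our main tool. In §3 we derive the results for independent demands and identify the surviving law. Section 4 treats stationary data, and §5 summarizes. Proofs are collected in the appendix.

## 2. Dynamic Multicommodity Production Planning with Random Demands

### 2.1. Formulation

There are $\kappa$ commodities and $n$ periods. Period $t$ starts with an inventory vector $x\in\mathbb R^\kappa$, whose negative entries are backlogs. The planner chooses production in
$$U=\Big\{u\in\mathbb R^\kappa_+:\ \sum_k u_k\le C\Big\}$$
and pays $c_t\cdot u$. A demand vector $D_t$ then occurs, and the planner pays $H_t(x+u-D_t)$.

We assume that $H_t(z)=\sum_k H_t^k(z_k)$, with each $H_t^k$ convex and Lipschitz. The vectors $D_t$ are bounded, nonnegative, and independent over time. With discount factor $\alpha\in(0,1]$, the value functions satisfy $V_{n+1}=0$ and
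$$V_t(x)=\min_{u\in U}\Big\{c_t\cdot u+\mathbb E\big[H_t(x+u-D_t)+\alpha V_{t+1}(x+u-D_t)\big]\Big\}.\tag{1}$$
Each $V_t$ is convex. Coordinates of period-indexed vectors are written as superscripts.

Two special classes will be used.

- A **linear instance** has $\alpha=1$, positive unit costs $c_t^k$, and mutually independent demands $D_t^k$. Its inventory costs are $H_t^k(z)=hz^++bz^-$, with the same $h,b>0$ for all $k$ and $t$.
- A **stationary instance** has $n=\infty$, $\alpha<1$, and costs and demand distributions that do not depend on $t$. Its value function $V_1$ is the limit of the finite-horizon value functions.

An instance **realizes** a function $F$ if $V_1-F$ is affine on $[0,1]^\kappa$. A function of $m<\kappa$ variables is regarded as a function of the first $m$ coordinates. The size of the cube is only a choice of units.

### 2.2. The Deterministic Laws

Suppose that optimal first-period production is unique and differentiable in the first-period unit costs, and let $J_{kl}=\partial u_1^k/\partial c_1^l$. With known demands, (1) is a case of the model in §4.1 of Ciurria-Infosino et al. (2015). Their substitution and ripple results give
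$$0\le J_{kl}\le -J_{ll},\qquad k\ne l.\tag{2}$$
A small example shows how uncertainty can reverse the direction of the response.

**Example 1 (Substitutes Become Complements).** Take three commodities, two periods, $C=4$, $\alpha=1$, and no initial stock. In period 1, the demands for commodities 1 and 2 are independent, each equal to 0 or 2 with equal probability. The demand for commodity 3 is 3. Period 2 has no demand and free production. The only inventory cost is 4 per unit of final backlog.

For $u_1,u_2\le2$ and $u_1+u_2+u_3\le3$, the expected cost of first-period production $u$ is
$$c\cdot u+(1-u_1-u_3)^++(1-u_2-u_3)^++(3-u_1-u_2-u_3).$$
At $c=(1.25,1.25,1.75)$ the unique optimum is $(1,1,0)$. At $c=(1.75,1.25,1.75)$ it is $(0,0,1)$. Raising the cost of commodity 1 therefore lowers production of commodity 2. Early production of commodity 3 frees later capacity for whichever commodity needs it, so it replaces both stocks.

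### 2.3. Reduction to Tree Functions

Let $e_1,\dots,e_\kappa$ be the unit vectors and put $e_0=0$. Index 0 stands for idle capacity. A **transfer** is a vector $e_i-e_j$ with distinct $i,j\in\{0,\dots,\kappa\}$.

Consider a complete binary tree. Give each internal node $\nu$ a direction $d_\nu$, which is a transfer or zero. Give each leaf $\omega$ a cost $g_\omega(x)=\sum_k g_\omega^k(x_k)$, with each $g_\omega^k$ convex and Lipschitz. Writing $\nu\prec\omega$ when $\nu$ is an ancestor of $\omega$, define
$$F(x)=\min_{(\mu_\nu)}\ \sum_\omega g_\omega\Big(x+\sum_{\nu\prec\omega}\mu_\nu d_\nu\Big).\tag{3}$$
We call $F$ a **tree function** if the minimum is attained by real numbers $\mu_\nu$ that can be kept bounded when $x$ is bounded.

Any tree can be padded with zero directions and zero leaf costs. By adding a new root, we see that a sum of tree functions is a tree function. So is $\min_\mu F(x+\mu d)$ for a tree function $F$ and a transfer $d$, provided that a minimizer can be kept bounded on bounded sets.

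Formula (3) lets the scenario dictate both the permitted moves and the costs. Model (1) allows neither. Nevertheless, the following holds.

**Theorem 1 (Realization of Tree Functions).** *Every tree function $F$ on $\mathbb R^\kappa$ is realized by a linear instance with $\kappa$ commodities. The capacity can be any sufficiently large number, and all slopes of the affine function $V_1-F$ can be made smaller than any prescribed number.*

In the construction, the demands for one commodity record the path through the tree. Production costs are chosen so that the planner is indifferent to a transfer exactly at the node that permits it. Competition for capacity then copies the record into the other inventories.

Call $v\in\mathbb R^\kappa$ **tied** if it has a zero coordinate or two equal coordinates. Equivalently, $v$ is orthogonal to some transfer.

**Theorem 2 (Generation of Ridge Functions).** *If $v\in\mathbb Q^\kappa$ is tied and $\varphi:\mathbb R\to\mathbb R$ is convex and Lipschitz, then $\varphi(v\cdot x)$ is a tree function. If $\varphi\ge0$, all leaf costs can be taken nonnegative.*

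**Example 2 (Arithmetic with Three Commodities).** Transfers between commodities turn $|x_1|+|x_3|$ into $|x_1+x_3|$, and similarly give the absolute value of every sum of coordinates. The transfer $e_3$ then gives
$$|x_1-x_2|=\min_\mu\big\{|x_1+x_3+\mu|+|x_2+x_3+\mu|\big\}.$$
We obtain $|x_2-x_3|$ in the same way, and then
$$|x_1+2x_2|=\min_\mu\big\{|x_1+x_2+x_3+\mu|+|x_2-x_3-\mu|\big\}.$$
The proof of Theorem 2 organizes such steps into a Euclidean algorithm that never needs an additional commodity.

## 3. Qualitative Results: Independent Demands

### 3.1. Value Functions

**Theorem 3 (Universality of Value Functions).** *Let $m\ge1$.*

(i) *Every function $f(x)=\max_{1\le l\le L}(a_l\cdot x+b_l)$ with $a_l\in\mathbb Q^m$ and $b_l\in\mathbb R$ is realized by a linear instance with $m+2$ commodities.*

(ii) *For every symmetric positive definite $m\times m$ matrix $M$, the function $\frac12x^\top Mx$ is realized by a linear instance with $m+1$ commodities.*

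The functions in (i) are uniformly dense among the continuous convex functions on $[0,1]^m$. Now consider any property that is preserved by adding affine functions, fixing coordinates, and taking uniform limits. If the value functions of all linear instances have this property on the cube, then every continuous convex function on the cube has it. In this sense, convexity is the strongest structural property that holds for all $\kappa$.

By (ii), supermodularity, submodularity, and diagonal dominance can each fail already with three commodities.

### 3.2. Changes in Production Costs

In the next theorem the initial inventories are zero. The vectors $c$ and $u$ list the first-period unit costs and production levels of commodities $1,\dots,m$. All other data are held fixed.

**Theorem 4 (Universality of Responses).**

(i) *Let $J$ be a symmetric negative definite $m\times m$ matrix. There are a linear instance with $m+1$ commodities and positive vectors $c^\circ,u^\circ$ such that, for all $c$ near $c^\circ$, the optimal $u$ is unique and equals $u^\circ+J(c-c^\circ)$.*

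(ii) *Let $(c^{(l)},u^{(l)})\in\mathbb Q^m\times(0,1)^m$, $l=1,\dots,L$, satisfy*
$$\sum_{r=1}^p c^{(l_r)}\cdot\big(u^{(l_{r+1})}-u^{(l_r)}\big)\ge0\tag{4}$$
*for every cycle $l_1,\dots,l_{p+1}=l_1$. There are a linear instance with $m+2$ commodities and a vector $c^\circ$ such that, for every $l$, the cost vector $c^\circ+c^{(l)}$ is positive and makes $u^{(l)}$ optimal.*

Condition (4) is cyclic monotonicity. It holds for minimizers of $c\cdot u+W(u)$ whatever the function $W$. So, up to a common shift of unit costs, the model places no restriction on such data beyond cost minimization itself.

**Example 3 (Arbitrary Ripples).** For any real $K$, the matrix
$$J=-\begin{pmatrix}1&K\\K&K^2+1\end{pmatrix}$$
is negative definite. In the corresponding three-commodity instance, a small increase in the cost of commodity 1 has these effects:

- production of commodity 1 falls by some $\varepsilon>0$;
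- production of commodity 2 changes by $-K\varepsilon$.

Thus each inequality in (2) can fail by an arbitrary multiple of $|J_{11}|$.

### 3.3. The Law That Survives

Some restriction remains when all $\kappa$ inventories are varied together. Let
$$\mathcal M_\kappa=\Big\{\sum_{l=1}^L v^{(l)}v^{(l)\top}:\ L\ge1,\ \text{each }v^{(l)}\in\mathbb R^\kappa\text{ tied}\Big\}.$$
For $\kappa\ge2$ this convex cone is closed, since it is generated by a compact set of matrices of trace one. A *mollification* of a function is its convolution with a smooth, compactly supported probability density.

**Theorem 5 (Characterization of Attainable Hessians).** *Let $\kappa\ge2$.*

(i) *In every instance of* (1)*, including stationary instances and instances with demands correlated across commodities, every mollification of $V_t$ has its Hessian in $\mathcal M_\kappa$ at every point.*

(ii) *For symmetric $M$, the function $\frac12x^\top Mx$ is a uniform limit on $[0,1]^\kappa$ of functions realized with $\kappa$ commodities if and only if $M\in\mathcal M_\kappa$. Linear instances suffice, and they realize the function exactly if $M$ is interior to $\mathcal M_\kappa$.*

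For $\kappa=2$, the tied vectors are the multiples of $(1,0)$, $(0,1)$, and $(1,1)$. Hence
$$\mathcal M_2=\{M:\ 0\le M_{12}\le\min(M_{11},M_{22})\},$$
which recovers the known two-commodity structure. For $\kappa\ge3$, the cone contains every positive semidefinite matrix with a zero row, so the same law says nothing about any $\kappa-1$ of the commodities.

Theorem 5 also shows that the additional commodity in Theorem 3(ii) is necessary when $m\ge2$. If $v\in\mathbb R^m$ is not tied, then $vv^\top\notin\mathcal M_m$, because it spans an extreme ray of the positive semidefinite cone. For small $\varepsilon>0$, the positive definite matrix $vv^\top+\varepsilon I$ therefore lies outside $\mathcal M_m$.

## 4. Qualitative Results with Stationary Data

The instances of §3 have production costs and demand distributions that change over time. Stationarity alone does not restore any structure.

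**Theorem 6 (Universality with Stationary Data).** *Fix $\alpha\in(0,1)$. Every function $f$ in Theorem 3(i) is realized by a stationary instance with $m+3$ commodities, discount factor $\alpha$, zero production costs, and nonnegative convex inventory costs. In this instance all commodities face the same demand, which is i.i.d. over time and takes finitely many values, all larger than the capacity.*

Here the growing backlog serves as a clock. A new difficulty is that cumulative demand does not record the order of past shocks. We arrange that a permuted history permits the same transfers as the intended one, only with earlier information.

## 5. Summary and Discussion of the Qualitative Results

With known demands, commodities that share a capacity obey the substitution and ripple laws for every $\kappa$. With random demands, the possible Hessians are described by the cone $\mathcal M_\kappa$. This cone gives the familiar structure for two commodities, and it leaves each pair unrestricted once a third is present. With two additional commodities, the value function can approximate any convex function of the others. A positive theory for three or more commodities must therefore assume more than independent demands and linear costs.

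These are worst-case statements. Our horizons and cost ratios grow rapidly with the complexity of the target function, although Example 1 shows that a reversal needs only two periods. Two questions remain open. One is whether $m+1$ commodities suffice in Theorem 3(i). The other is what can be said when the data are stationary, the demands are independent across commodities, and mean total demand is below capacity.

## Appendix

We begin with two lemmas. The first places prescribed functions in separate windows of a single convex function.

**Lemma 1.** *Let $R,\Lambda>0$. Suppose that $y_1<\dots<y_L$ have consecutive gaps of at least $2R$, and that $\pi_1<\dots<\pi_L$ have consecutive gaps of at least $2\Lambda$. Let $g_1,\dots,g_L$ be convex and $\Lambda$-Lipschitz on $\mathbb R$, and let $p_-\le\pi_1-\Lambda$ and $p_+\ge\pi_L+\Lambda$. Then there are constants $\gamma_l$ and a convex function $G$, with slope $p_-$ below $y_1-R$ and slope $p_+$ above $y_L+R$, such that*
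$$G(y_l+z)\ge\gamma_l+\pi_lz+g_l(z)$$
*for all $l$ and $z$, with equality when $|z|\le R$.*

**Proof.** Let the right derivative of $G$ be $\pi_l+g_l'(y-y_l)$ on $[y_l-R,y_l+R)$, where $g_l'$ is the right derivative of $g_l$. Let it be $\pi_l+\Lambda$ between windows $l$ and $l+1$, and $p_-$ and $p_+$ on the two outer half-lines.

This derivative is nondecreasing. It is at least $\pi_l+\Lambda$ to the right of window $l$, and at most $\pi_l-\Lambda$ to the left. Thus $G(y_l+z)-\pi_lz-g_l(z)$ is nonincreasing for $z\le-R$, constant on $[-R,R]$, and nondecreasing for $z\ge R$. □

The second lemma confines production to chosen faces of $U$. Consider finitely many periods and finitely many demand histories. Suppose that the history before period $t$ determines a vector $\rho_t\in\mathbb R^\kappa$ and a set $I_t\subseteq\{0,\dots,\kappa\}$ of one or two indices. Put $\rho_t^0=0$, and assume that
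$$\rho_t^i\text{ is constant on }I_t\text{ and exceeds that constant by at least }2\Lambda\text{ outside }I_t.\tag{5}$$

Let $\bar u_t$ be the average of the points $Ce_i$, $i\in I_t$. For a policy $(u_t)$, write $w_t=u_t-\bar u_t$. Call the policy **tight** if $u_t$ always lies in the convex hull of these points. Under a tight policy, $w_t=0$ if $|I_t|=1$, and $w_t=\mu_t(e_i-e_j)$ with $|\mu_t|\le C/2$ if $I_t=\{i,j\}$.

**Lemma 2.** *Assume* (5)*. Let $g:\mathbb R^\kappa\to\mathbb R$ depend on the whole history and be $\Lambda$-Lipschitz in the $\ell_1$ norm. For each $x$, the quantity*
$$\Psi(x,u)=\mathbb E\Big[\sum_t\rho_t\cdot w_t+g\Big(x+\sum_tw_t\Big)\Big]\tag{6}$$
*is minimized by a tight policy. Under every tight policy, $\rho_t\cdot w_t=0$.*

**Proof.** Write $u_t^0=C-\sum_{k\ge1}u_t^k$ and $\eta_t=\sum_{i\notin I_t}u_t^i$. Then
$$\rho_t\cdot w_t=\sum_{i=0}^\kappa\Big(\rho_t^i-\min_j\rho_t^j\Big)u_t^i\ge2\Lambda\eta_t,$$
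and this sum is zero when $\eta_t=0$.

In each period, move the amount $\eta_t$ to the smallest index in $I_t$. The result is a nonanticipative tight policy. Each $u_t$ changes by at most $2\eta_t$ in $\ell_1$, so the term $g$ increases by at most $2\Lambda\sum_t\eta_t$. Hence $\Psi$ does not increase. The tight policies form a compact set, so the minimum is attained. □

**Proof of Theorem 1.** Let the tree have depth $N\ge1$. Number its leaves by
$$\omega=\sum_{\ell=1}^N\xi_\ell2^{N-\ell},$$
where $\xi_\ell\in\{0,1\}$ is the branch taken at step $\ell$. Let the $\xi_\ell$ be independent fair bits. After multiplying the leaf costs by $2^N$, we may replace the sum over leaves in (3) by an expectation.

Let $\Lambda>0$ be a Lipschitz constant for all the $g_\omega^k$. Take any $C>0$ such that, for every $x\in[0,1]^\kappa$, some minimizer in (3) has all $|\mu_\nu|\le C/2$. Put $R=1+NC$ and fix $h>0$. Let $s(\nu)$ be the mean of the leaves below $\nu$. Distinct nodes of equal depth have values of $s$ that differ by at least 1.

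*Step 1: Types of periods.* Let $s_t$ be the conditional expectation of $\omega$ given the demands before period $t$. We will have
$$\rho_t^i=a_t^i-a_t^0+4\Lambda i\,s_t,\qquad i=0,\dots,\kappa,\tag{7}$$
with deterministic numbers $a_t^i$. Set $a^*=4\Lambda\kappa2^N+2\Lambda$. We use two types of periods.

- In a period of type $(i)$, set $a_t^i=0$ and set all other entries equal to $a^*$. Then (5) holds with $I_t=\{i\}$.
- In a period of type $(i,j,\theta)$, where $i<j$ and $0\le\theta\le2^N$, set $a_t^i=-4\Lambda i\theta$ and $a_t^j=-4\Lambda j\theta$. Set all other entries equal to $a^*$.

In the second type, $\rho_t^j-\rho_t^i=4\Lambda(j-i)(s_t-\theta)$. Therefore (5) holds with
$$I_t=\begin{cases}\{j\},&s_t\le\theta-\frac12,\\ \{i,j\},&s_t=\theta,\\ \{i\},&s_t\ge\theta+\frac12.\end{cases}$$
No other case will arise.

*Step 2: The schedule.* There are four phases. Demands not mentioned are zero, and the parameters $r_0,r,\Xi$ are chosen below.

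1. For each commodity $k$, there are $r_0$ periods of type $(k)$.
2. There are stages $\ell=1,\dots,N$. Stage $\ell$ has one period of type $(i,j,s(\nu))$ for each node $\nu$ of depth $\ell-1$ with $d_\nu=\pm(e_i-e_j)$, $i<j$. It ends with a period of type $(0)$ in which commodity $\kappa$ has demand $(1-\xi_\ell)2^{N-\ell}\Xi$. This demand reveals $\xi_\ell$.
3. For each $1\le k<\kappa$ and each $\theta\in\{\frac12,\frac32,\dots,2^N-\frac32\}$, there are $r$ periods of type $(k,\kappa,\theta)$.
4. The last period, $n$, has type $(0)$. Its demands are specified in Step 3.

Let $n_2$ and $n_3$ be the lengths of phases 2 and 3. Choose, in this order, an integer $r$, the number $\Xi$, and an integer $r_0$ so that
$$(r-n_2)C\ge2R,\qquad \Xi=(n_2+n_3)C+2R,\qquad r_0C\ge2^N\Xi+R.$$

Define $\bar y(\omega)=\sum_{t\le n}\bar u_t-\sum_{t<n}D_t$. In phase 3 we have $s_t=\omega$, so each commodity $k<\kappa$ receives exactly $rC\omega$ in that phase. It receives between 0 and $n_2C$ in phase 2. Commodity $\kappa$ receives between 0 and $(n_2+n_3)C$ in these two phases, and its total demand in them is $\Xi(2^N-1-\omega)$. Consequently, for every $k$,
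$$\bar y^k(\omega+1)-\bar y^k(\omega)\ge2R,\qquad \bar y^k(0)\ge R.\tag{8}$$

*Step 3: Costs and final demands.* Put
$$\pi^k(\omega)=4\Lambda k\omega-\beta,\qquad c_t^k=a_t^k-a_t^0+\beta-h(n-t),\qquad b=\beta+\Lambda.$$
Take $\beta$ so large that all $c_t^k>0$ and all $\pi^k(\omega)\le-\Lambda$.

For each $k$, apply Lemma 1 with centers $\bar y^k(\omega)$, slopes $\pi^k(\omega)$, functions $g_\omega^k$, and outer slopes $p_-=-b$ and $p_+=h$. Call the result $G^k$. Using its right derivative, define
$$\Pr(D_n^k\le y)=\frac{(G^k)'(y)+b}{h+b}.$$
By (8), this is the distribution function of a bounded nonnegative random variable. Take these variables independent of each other and of the bits. Comparing right derivatives shows that
$$\mathbb E\big[h(y-D_n^k)^++b(D_n^k-y)^+\big]=G^k(y)+\text{constant}.$$
We have now specified a linear instance.

*Step 4: Verification.* Fix $x\in[0,1]^\kappa$ and any policy. The inventory just before the final demand is $\bar y(\omega)+x+\sum_tw_t$. Bound each inventory cost in periods $t<n$ below by $hz$, and bound the final cost below by Lemma 1. The expected total cost is then at least
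$$A(x)+\mathbb E\Big[\sum_t\big(c_t+h(n-t)\mathbf 1+\pi(\omega)\big)\cdot w_t+g_\omega\Big(x+\sum_tw_t\Big)\Big].\tag{9}$$
Here $A$ is an affine function that does not depend on the policy. Its gradient is $h(n-1)\mathbf 1+\mathbb E\pi(\omega)$.

Since $w_t$ is determined by the history before period $t$, its coefficient may be replaced by the conditional expectation given that history. This conditional expectation is the vector $\rho_t$ in (7). Thus (9) equals $A(x)+\Psi(x,u)$, with $g=g_\omega$.

We have $|I_t|=2$ exactly when period $t$ is assigned to a node $\nu$ in phase 2 and the revealed bits lead to $\nu$. A tight policy is therefore a choice of numbers $|\mu_\nu|\le C/2$, and
$$\sum_tw_t=\sum_{\nu\prec\omega}\mu_\nu d_\nu.$$

For a tight policy, (9) is the exact cost. Indeed, the stock built in phase 1 keeps all inventories nonnegative before the final demand, and each coordinate of $x+\sum_tw_t$ has absolute value at most $R$. Lemma 2 and the choice of $C$ now give $V_1(x)=A(x)+F(x)$. Increasing $\beta$ lowers every slope of $A$ without bound. □

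**Proof of Theorem 2.** Put $x_0=-\sum_{k\ge1}x_k$. For $v\in\mathbb R^{\{0,\dots,\kappa\}}$, write $\langle v,x\rangle=\sum_{i=0}^\kappa v_ix_i$. In these coordinates, the transfer $e_i-e_j$ raises $x_i$ by one and lowers $x_j$ by one. The vector in the theorem is extended by $v_0=0$, so that "tied" means that two coordinates are equal.

Call $v$ *good* if both conclusions of the theorem hold for $\varphi(\langle v,x\rangle)$, for every convex Lipschitz $\varphi$. Goodness is unaffected by adding a constant to all coordinates or by multiplying $v$ by a nonzero number. Write $\mathbf 1_A$ for the indicator vector of a set $A$. Constant vectors and the vectors $\mathbf 1_{\{k\}}$, $k\ge1$, are good, since a single leaf suffices.

We use the following rule.

(∗) *If $v_i=v_j$, $i\in A$, $j\notin A$, and both $\mathbf 1_A$ and $v-\lambda\mathbf 1_A$ are good for some real $\lambda$, then $v$ is good.*

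To prove it, let $\varphi$ be $L$-Lipschitz and consider the tree function
$$\Phi(x)=\varphi(\langle v-\lambda\mathbf 1_A,x\rangle)+L|\lambda|\,|\langle\mathbf 1_A,x\rangle|.$$
We have $\Phi(x)\ge\varphi(\langle v,x\rangle)$, with equality when $\langle\mathbf 1_A,x\rangle=0$. Moving along $d=e_i-e_j$ leaves $\langle v,x\rangle$ fixed and changes $\langle\mathbf 1_A,x\rangle$ at unit rate. Hence
$$\min_\mu\Phi(x+\mu d)=\varphi(\langle v,x\rangle),$$
with minimizer $\mu=-\langle\mathbf 1_A,x\rangle$. If $\varphi\ge0$, all leaves are nonnegative. This proves (∗).

Applying (∗) with singletons and $\lambda=1$ shows, by induction on $|B|$, that $\mathbf 1_B$ is good for every $B\subseteq\{1,\dots,\kappa\}$. Taking complements covers the sets that contain 0. Thus every vector with at most two distinct values is good.

After scaling, it remains to treat tied integer vectors. We use induction on the range $\max_iv_i-\min_iv_i$. Let the distinct values of $v$ be $a_1<\dots<a_p$, with $p\ge3$. Replacing $v$ by $-v$ if necessary, assume that
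$$\lambda:=a_p-a_{p-1}\le a_2-a_1.$$

If $a_{p-1}$ occurs only once, change one member of a tied pair of coordinates to $a_{p-1}$. The set of values is unchanged. By (∗) with a singleton, it suffices to prove that the new vector is good. We may therefore assume that $v_i=v_j=a_{p-1}$ for some $i\ne j$.

Let $A=\{i\}\cup\{l:v_l=a_p\}$ and $v'=v-\lambda\mathbf 1_A$. The vector $v'$ is tied, because the former top coordinates now equal $v_j'$. Also, $v_i'=a_{p-1}-\lambda\ge a_1$. So $v'$ is an integer vector with values in $[a_1,a_{p-1}]$, and it is good by induction. By (∗), $v$ is good. □

**Proof of Theorem 3.** (i) Write the coordinates of $\mathbb R^{m+2}$ as $(x,z,z')$. Each vector $(a_l,-1,0)$ is rational and tied. By Theorem 2, each $(a_l\cdot x+b_l-z)^+$ is a tree function with nonnegative leaves. Moreover,
$$f(x)=\min_\mu\Big\{z+\mu+\sum_l(a_l\cdot x+b_l-z-\mu)^+\Big\}.\tag{10}$$
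Indeed, the expression in braces is at least $f(x)$, and equals $f(x)$ at $\mu=f(x)-z$. The minimization is along the transfer $e_{m+1}-e_0$. Thus $f$ is a tree function, and Theorem 1 applies.

(ii) The nonnegative combinations of matrices $vv^\top$ with $v\in\mathbb Q^m$ form a convex set that is dense in the positive semidefinite cone. This set therefore contains the interior of that cone. Hence
$$\tfrac12x^\top Mx=\sum_l\lambda_l(v^{(l)}\cdot x)^2$$
with $\lambda_l\ge0$ and rational $v^{(l)}$. Each $(v^{(l)},0)$ is tied in $\mathbb R^{m+1}$. On the cube, each term agrees with a convex Lipschitz function of $v^{(l)}\cdot x$. Apply Theorems 2 and 1. □

**Proof of Theorem 4.** Take an instance from the proof of Theorem 3 that realizes a function $f$, with $C\ge\kappa$. Let $a$ be the gradient of its affine term. Insert a new first period with zero demand. For production $p\in[0,1]^\kappa$ in this period, at unit costs $\hat c$, the total cost is
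$$(\hat c+h\mathbf 1+a)\cdot p+f(p_1,\dots,p_m)+\text{constant}.$$

Choose the costs of the additional commodities so that their coefficients are positive. Set $c_k^\circ=-h-a_k$ for $k\le m$. By Theorem 1, these numbers can be made as large as required.

Suppose that $u\in(0,1)^m$ minimizes $(c-c^\circ)\cdot u+f(u)$. Then $(u,0)$ is a local minimizer over $U$, because $U$ and the cube coincide near that point. By convexity it is a global minimizer, and it is unique if $f$ is strictly convex.

For (i), take $f(u)=\frac12(u-u^\circ)^\top(-J^{-1})(u-u^\circ)$ with $u^\circ=\frac12\mathbf 1$. This differs from a function in Theorem 3(ii) by an affine term. The minimizer is $u^\circ+J(c-c^\circ)$.

For (ii), we use the familiar construction of Afriat (1967). By (4), the arc lengths $c^{(l)}\cdot(u^{(j)}-u^{(l)})$ admit no negative cycle. Shortest-path potentials therefore give numbers $f_l$ with
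$$f_l-f_j\le c^{(l)}\cdot(u^{(j)}-u^{(l)})\quad\text{for all }j,l.$$
Put $f(u)=\max_l\{f_l-c^{(l)}\cdot(u-u^{(l)})\}$. Then $f(u^{(l)})=f_l$, so $u^{(l)}$ minimizes $c^{(l)}\cdot u+f(u)$. The slopes of $f$ are rational, and Theorem 3(i) applies. □

**Proof of Theorem 5.** (i) Let $\mathcal C$ be the class of finite convex functions on $\mathbb R^\kappa$ whose mollifications all have Hessians in $\mathcal M_\kappa$. Since $\mathcal M_\kappa$ is a closed convex cone, $\mathcal C$ is closed under nonnegative combinations and under expectations over bounded translations. It is also closed under finite pointwise limits, which for convex functions are locally uniform. It contains every smooth convex function whose Hessians lie in $\mathcal M_\kappa$. Finally, it contains every separable convex function, because the unit vectors are tied when $\kappa\ge2$.

It therefore suffices to show that $W\in\mathcal C$ implies $TW\in\mathcal C$, where
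$$TW(x)=\min_{u\in U}\{c\cdot u+W(x+u)\}.$$
By mollifying, adding $\varepsilon\|x\|^2$, and using the compactness of $U$, we may assume that $W$ is smooth with positive definite Hessians in $\mathcal M_\kappa$.

Put $u_0=C-\sum_{k\ge1}u_k$, and replace $c\cdot u$ by the barrier cost
$$P(u)=c\cdot u-\delta\sum_{i=0}^\kappa\log(u_i/C).$$
The resulting function $T_\delta W$ tends to $TW$ as $\delta\downarrow0$. Its minimizer $u$ is unique and interior. The implicit function theorem gives
$$\nabla^2T_\delta W(x)=\big(M^{-1}+(\nabla^2P(u))^{-1}\big)^{-1},\qquad M=\nabla^2W(x+u).$$

With $q_i=u_i^2/\delta$, we have $\nabla^2P=\operatorname{diag}(1/q_1,\dots,1/q_\kappa)+\mathbf 1\mathbf 1^\top/q_0$. The Sherman–Morrison formula yields
$$(\nabla^2P)^{-1}=\sum_{0\le i<j\le\kappa}\frac{q_iq_j}{q_0+\dots+q_\kappa}(e_i-e_j)(e_i-e_j)^\top.$$

Add these rank-one terms to $M^{-1}$ one at a time. If $M\in\mathcal M_\kappa$ is positive definite, $d$ is a transfer, and $\lambda>0$, then
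$$(M^{-1}+\lambda dd^\top)^{-1}=(1-\theta)M+\theta\Big(M-\frac{Mdd^\top M}{d^\top Md}\Big),\qquad\theta=\frac{\lambda d^\top Md}{1+\lambda d^\top Md}.$$
The matrix in the large parentheses is positive semidefinite and annihilates $d$. It is therefore a sum of matrices $vv^\top$ with $v\cdot d=0$, and these vectors are tied. So each step gives a positive definite member of $\mathcal M_\kappa$. Hence $T_\delta W\in\mathcal C$, and $TW\in\mathcal C$.

Backward induction in (1) proves the finite-horizon claim. The stationary claim follows by taking a limit.

(ii) For necessity, mollify with a fixed density of small support and evaluate the Hessians at the center of the cube. By (i), they lie in $\mathcal M_\kappa$. They converge to $M$, so $M\in\mathcal M_\kappa$.

For sufficiency, note that rational tied vectors are dense among tied vectors. The convex cone generated by their matrices $vv^\top$ is therefore dense in $\mathcal M_\kappa$ and contains its interior. The quadratic form of every matrix in that cone is realized by a linear instance, as in the proof of Theorem 3(ii). □

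**Proof of Theorem 6.** Use the tree for (10), and let $N$ be its depth. It has a distinguished leaf $\omega_0$, with cost $z$, and the following properties.

(a) The root is the only ancestor of $\omega_0$ with a nonzero direction.

(b) All other leaf costs are nonnegative.

(c) For every point of the cube, there is a minimizer $\mu^*$ in (3) at which all leaf costs other than that of $\omega_0$ vanish. These minimizers can be chosen uniformly bounded.

Property (c) holds because all the positive parts in (10) vanish at $\mu=f(x)-z$.

Add a commodity $\kappa=m+3$, on which no leaf cost depends, and replace $e_0$ by $e_\kappa$ in every direction. The tree function is still $f$, and every transfer is now between two commodities. Choose $C>0$ with $|\mu_\nu^*|\le C/2$ throughout the cube, and put $R=1+NC$.

*Step 1: Demands.* Number the nonroot nodes $\sigma=1,\dots,q$, and call them *symbols*. In each period draw a symbol $\sigma$ independently and uniformly. Every commodity then has demand
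$$\delta_\sigma=2R\big((N+1)^q+(N+1)^{\sigma-1}\big)>C.$$
Let $S_t$ be the multiset of the first $t$ symbols, and let $\Delta(S)$ be the total demand of a multiset $S$. Expansion in base $N+1$ shows that distinct multisets of size at most $N$ have totals at least $2R$ apart. If $\Delta^*$ is the largest of these totals, every multiset of size $N+1$ has total at least $\Delta^*+4R$.

Start from $x\in[0,1]^\kappa$ and use any policy. At the end of period $t\le N$, every inventory lies in $-\Delta(S_t)+[0,R]$. At the end of every later period, it is at most $-\Delta^*-R$.

*Step 2: Permitted transfers.* Let $P(\omega)$ be the set of $N$ nonroot nodes on the path to leaf $\omega$, including $\omega$. Call $S$ *live* if it is a subset of some $P(\omega)$, without repeated symbols.

A live set of size $t\ge1$ contains a node of depth at least $t$. Hence all leaves $\omega$ with $S\subseteq P(\omega)$ have the same node at depth $t$ on their paths. Call this node $\nu(S)$, and let $\nu(\emptyset)$ be the root.

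For $|S|<N$, put $I(S)=\{i,j\}$ if $S$ is live and $d_{\nu(S)}=e_i-e_j\ne0$. Otherwise put $I(S)=\{1\}$. Use $I_t=I(S_{t-1})$ to define $\bar u_t$ for $t\le N$.

If $S_N=P(\omega)$, then $\nu(S_0),\dots,\nu(S_{N-1})$ are the ancestors of $\omega$ in order, whatever the order of the symbols. In that event $\sum_{t\le N}\bar u_t$ is a vector $\bar y(\omega)$ that depends only on $\omega$. Define
$$g_{P(\omega)}(y)=\lambda_\omega\,g_\omega(y-\bar y(\omega)),\qquad \lambda_\omega=\begin{cases}q^N/N!,&\omega=\omega_0,\\ q^N,&\omega\ne\omega_0.\end{cases}$$
Put $g_S=0$ for all other multisets. Let $\Lambda>0$ be a Lipschitz constant for all components $g_S^k$.

*Step 3: Inventory costs.* For $|S|<N$, let $r^k(S)$ be 0 if $k\in I(S)$ and $2\Lambda$ otherwise. For $|S|=N$, let $r^k(S)=0$. Choose numbers $\tilde\pi^k(S)$, $1\le|S|\le N$, satisfying
$$\frac1q\sum_\sigma\Big[\alpha^{|S|}\tilde\pi^k(S+\sigma)+r^k(S+\sigma)\Big]=r^k(S),\qquad|S|<N,\tag{11}$$
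where $S+\sigma$ is $S$ with $\sigma$ added.

This system is solvable. For a fixed size, process the multisets in order of decreasing $\Delta(S)$. Let $\sigma_1$ be the symbol of smallest demand. The unknown $\tilde\pi^k(S+\sigma_1)$ occurs in no earlier equation, so it can be chosen to satisfy the equation for $S$.

Put $\pi^k(S)=\tilde\pi^k(S)-\Theta\Delta(S)$. For large $\Theta$, these numbers are at most $-\Lambda$, and they increase with $-\Delta(S)$ in steps of at least $2\Lambda$. Apply Lemma 1 with centers $-\Delta(S)$, slopes $\pi^k(S)$, and functions $g_S^k$. Use $p_+=0$ and a sufficiently negative $p_-$ common to all $k$.

Let $H^k$ be the resulting function, normalized to vanish to the right of all windows. It is nonnegative, convex, and Lipschitz. A positive holding cost could be added without effect, because inventories at the ends of periods are always negative.

*Step 4: Reduction to tight policies.* After period $N$, all inventory costs have the common slope $p_-<0$. Using the full capacity is then optimal, and its allocation is immaterial. In periods $t\le N$, all inventories lie in the windows, where Lemma 1 holds with equality.

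The expected discounted cost is therefore an affine function of $x$ plus the functional (6), taken over $t\le N$. Its terminal function is $g(y)=g_{S_N}(y+\sum_{t\le N}\bar u_t)$, and
$$\rho_t^k=\mathbb E\Big[\sum_{\tau=t}^N\alpha^{\tau-1}\pi^k(S_\tau)\,\Big|\,S_{t-1}\Big]+\frac{\alpha^Np_-}{1-\alpha}.$$
By telescoping (11), $\rho_t^k$ equals $r^k(S_{t-1})$ plus a term independent of $k$. That term is at most $-2\Lambda$ when $\Theta$ is large. Thus (5) holds.

By Lemma 2, $V_1(x)$ is an affine function plus the minimum, over tight policies, of
$$\sum_\omega\frac{\lambda_\omega}{q^N}\ \sum_{\text{orderings of }P(\omega)}g_\omega\Big(x+\sum_{t=1}^N\mu_t\,d_{\nu(S_{t-1})}\Big).\tag{12}$$
Here $|\mu_t|\le C/2$, and $\mu_t$ may depend on the ordered history before period $t$.

*Step 5: The minimum equals $f$.* The number $\mu_1$ is deterministic. By (a), the leaf $\omega_0$ contributes exactly $g_{\omega_0}(x+\mu_1d_{\rm root})$ to (12).

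For every other leaf, (b) allows us to discard all orderings except the one from the root downward. Let $\mu_\nu$ be the policy's choice after the history that lists the path to $\nu$ in order. The remaining expression is the objective in (3), so (12) is at least $f$.

Conversely, use $\mu_t=\mu^*_{\nu(S_{t-1})}$ whenever $S_{t-1}$ is live. By (c), every term with $\omega\ne\omega_0$ vanishes, for every ordering, and (12) equals $f$. Hence $V_1-f$ is affine on the cube. □
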